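# Convexity and Hardness in the Co-Design of Hyperboloidal Control Barrier Functions and Feedback Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with unconstrained inputs that must avoid a bounded obstacle defined on part of the state. We ask for the quadratic control barrier function, centred at an equilibrium, that rules out the smallest ellipsoid of positions. Under a rank condition, which every right-invertible system satisfies, one semi-definite program in the dimension of the obstacle solves this problem exactly. Linear feedback then suffices, and an optimal barrier can certify any compact set of states whose positions lie strictly outside the ellipsoid. When the condition fails, no locally Lipschitz feedback with a forward complete closed loop guarantees a safety distance independent of the remaining states. For general systems of dimension $n$, the optimal value is NP-hard to approximate within $2^{n^c}$ for every fixed $c$. This holds even for controllable single-input systems without zeros and a spherical obstacle.

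## I. Introduction

Collision avoidance requires a feedback system to keep some of its states, which we call positions, out of an obstacle. The other states, such as velocities, are unconstrained. A control barrier function (CBF) certifies this by means of an invariant super-level set that misses the obstacle [2], [3].

For linear systems, Wang, Margellos, Papachristodoulou and De Persis [1] use the barrier $b(x)=x^\top\Omega^{-1}x-1$ with $\Omega=\mathrm{diag}(\overline\Omega,\underline\Omega)$. The position block $\overline\Omega$ is positive definite and the other block is negative definite, so the certified set is bounded by a hyperboloid. Their global design finds $\Omega$ and a linear controller by one convex program. Its cost $\mathrm{Tr}(\overline\Omega)$ measures the *keep-out ellipsoid*: the positions that the barrier excludes whatever the other states are.

The block structure is a design choice, which raises two questions: (i) how small can the keep-out ellipsoid be over all quadratic forms; (ii) can a convex program find it?

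### A. Motivating Cases

Both cases use the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$.

**Case 1 (Cross terms are needed).** Let the obstacle be $|x_1|<1$. The invariance inequality of [1] contains the principal block
$$\begin{bmatrix}2\Omega_{12}&\Omega_{22}+\Omega_{13}\\ \Omega_{22}+\Omega_{13}&2\Omega_{23}\end{bmatrix}\succeq0 .$$
If $\Omega_{12}=\Omega_{13}=0$, this forces $\Omega_{22}=0$, so the block-diagonal program is infeasible. However,
$$b(x)=x_1^2-1-x_2^2-\tfrac12(x_3-x_1)^2$$
is constant along solutions when $u=-x_2$. Its keep-out set is the obstacle itself.

**Case 2 (The location of the obstacle matters).** Let the obstacle be $x_1^2+x_2^2<1$. With two positions and one input, there is no vector relative degree. Still, for each $\delta>0$,
$$b(x)=x_1^2+x_2^2-1-\delta(x_1+x_3)^2$$
is constant when $u=(\delta^{-1}-1)x_2$. As $\delta\to0$, these barriers certify every state with $x_1^2+x_2^2>1$. We will show that no such family exists for the obstacle $x_1^2+x_3^2<1$.

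### B. Related Work

A first line of work concerns definite quadratic forms, for which co-design is a linear matrix inequality (LMI) [4]. An exact LMI test for the exterior of a given ellipsoid in the full state space appears in [5]. For indefinite forms, constraints on the inertia are nonconvex. They can be dropped in dominance analysis, where the given dynamics determine the inertia [6], [7]. In co-design they cannot be dropped for this reason, since the feedback is free. Classical hardness results for linear feedback design rely on features such as bounded or decentralized gains [8]. Here the feedback is unrestricted.

A second line subtracts a tracking Lyapunov function from a constraint function [9], [10]. The closest result [11] applies to nonlinear systems and assumes that the position output has a relative degree with a decoupling matrix of full row rank. We use the same subtraction without that assumption. Our high-gain lemma combines three known ideas: cheap control [12], weighted scaling of integrator chains [13], and implicitly defined Lyapunov functions [14].

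A third line gives necessary conditions. The topological obstructions in [15], [16] concern bounded safe sets, whereas ours are unbounded. Right invertibility, and the weakening of it that we use, arise in stabilization *inside* a convex output constraint [17], [18]. There the constraint confines the output. Outside an obstacle it does not, and we obtain a confined trajectory by a degree argument.

### C. Contribution

We prove two results for linear systems with unconstrained inputs.

1. **Exactness.** Theorem 1 characterizes when quadratic barriers can exhaust the exterior of an ellipsoid centred at an equilibrium. The criterion is a rank condition together with a small LMI. The same criterion decides whether locally Lipschitz, forward complete feedback can enforce arbitrarily small safety margins that are uniform in the other states. Under the rank condition, the co-design problem is exactly a semi-definite program (Corollary 1).
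2. **Hardness.** For general systems, no polynomial-time method approximates the optimum within $2^{n^c}$ unless P = NP (Theorem 2).

### D. Organization

Section II states the problem and collects tools. Section III contains the programs and both theorems. Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For $W\succ0$, let $\mathcal E(W)=\{y:y^\top W^{-1}y<1\}$. A feedback $u:\mathbb R^n\to\mathbb R^m$ is *regular* if it is locally Lipschitz and all closed-loop solutions exist for all $t\ge0$. Conditions on empty matrices are regarded as true.

### B. Safety and CBF

Consider
$$\dot x=Ax+Bu,\qquad x=(\overline x,\underline x)\in\mathbb R^{\overline n}\times\mathbb R^{\underline n},\qquad \dot{\overline x}=\overline A_1\overline x+\overline A_2\underline x+\overline Bu, \tag{1}$$
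where $\overline n\geq1$ and $n=\overline n+\underline n$. The following assumption holds throughout.

**Assumption 1.** The input ranges over $\mathbb R^m$. The safe set is $\mathcal S=\{x:\overline x\notin\mathcal O\}$, where the obstacle $\mathcal O\subset\mathbb R^{\overline n}$ is nonempty, open and bounded.

Let $b(x)=x^\top Px-1$ with $P$ symmetric, and let $\mathcal B=\{x:b(x)\ge0\}$. A barrier centred at a forced equilibrium, as in [1], takes this form after translating $x$ and $u$. The *keep-out set* of $b$ is the complement of the projection of $\mathcal B$ onto $\mathbb R^{\overline n}$.

**Definition 1.** The barrier $b$ is *admissible* if

- (A1) $\mathcal B\subseteq\mathcal S$ and the keep-out set is bounded;
- (A2) whenever $b(x)=0$, some $u$ satisfies $x^\top P(Ax+Bu)\ge0$.

It *has a linear controller* if $u=Kx$ works in (A2) for some $K$.

Condition (A2) is necessary for invariance of $\mathcal B$ under any continuous feedback, and a linear controller makes $\mathcal B$ invariant. By homogeneity, (A2) implies
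$$x^\top Px>0,\quad B^\top Px=0\quad\Longrightarrow\quad x^\top PAx\ge0. \tag{2}$$

**Lemma 1.** Condition (A1) holds if and only if
$$x^\top Px=\overline x^\top W^{-1}\overline x-|Hx|^2, \tag{3}$$
where $W\succ0$, $\mathcal O\subseteq\mathcal E(W)$, and every $\overline x$ extends to some $x\in\ker H$. The keep-out set is then $\mathcal E(W)$.

If $P$ is invertible, let $\overline\Omega$ be the leading $\overline n\times\overline n$ block of $\Omega=P^{-1}$. Then (A1) holds if and only if $\Omega$ has exactly $\overline n$ positive eigenvalues, $\overline\Omega\succ0$ and $\mathcal O\subseteq\mathcal E(\overline\Omega)$. In that case $W=\overline\Omega$.

*Proof.* Partition $P$ according to $(\overline x,\underline x)$. Under (A1), $x^\top Px$ is bounded above in $\underline x$ for all $\overline x$ in an open set. Hence $P_{22}\preceq0$ and $\mathrm{im}\,P_{21}\subseteq\mathrm{im}\,P_{22}$. Completing the square gives (3) with a symmetric matrix $S$ in place of $W^{-1}$. The keep-out set is $\{y:y^\top Sy<1\}$, which is bounded exactly when $S\succ0$. The converse is immediate.

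Let $P$ be invertible. If (3) holds, then $P_{22}h=0$ implies $P(0,h)=0$, so $P_{22}\prec0$. Its Schur complement is $W^{-1}$, which gives the inertia and $\overline\Omega=W$. Conversely, the stated conditions make the Schur complement of $\overline\Omega$ in $\Omega$ negative definite. Its inverse is $P_{22}$, and completing the square gives (3). ∎

The co-design problem is
$$J^\star=\inf\{\mathrm{Tr}(W): b\text{ is admissible}\}, \tag{4}$$
with $\inf\emptyset=+\infty$.

Since $\mathcal O$ is open, the conditions $W\succ0$ and $\mathcal O\subseteq\mathcal E(W)$ together are equivalent to $W\succeq yy^\top$ for all $y\in\mathcal O$. This constraint is convex. It reads $W\succeq W_0$ when $\mathcal O=\mathcal E(W_0)$, and for a polytope it need only be imposed at the vertices.

### C. Structure of Linear Systems

Let $r$ be the normal rank of the transfer matrix from $u$ to $\overline x$. Let the columns of $N$ form a basis of the left kernel of $[\,\overline A_2\ \ \overline B\,]$. Our *rank condition* is
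$$\mathrm{rank}\,[\,\overline A_2\ \ \overline B\,]=r. \tag{5}$$

**Lemma 2 (Morse [19]).** There are linear coordinates $(x_a,x_b,\xi)$ for $x$ and $y=(y_b,y_d)$ for $\overline x$, and an invertible feedback transformation with new input $(v_a,v_1,\dots,v_r)$, in which
$$\begin{aligned}
\dot x_a&=A_ax_a+B_av_a+L_ay,\\
\dot x_b&=A_bx_b+L_by,& y_b&=C_bx_b,\\
\dot\xi_{i,l}&=\xi_{i,l+1}+L_{i,l}\,y,& y_{d,i}&=\xi_{i,1}.
\end{aligned} \tag{6}$$
Here $1\le i\le r$, $1\le l\le q_i$ and $\xi_{i,q_i+1}:=v_i$. The pair $(C_b,A_b)$ is observable. The invariant zeros are the uncontrollable eigenvalues of $(A_a,B_a)$.

When using (6), we identify $\overline x$ with $y$ and transform $W$ by congruence.

**Lemma 3.** Condition (5) holds if and only if $C_b$ is invertible. In that case we may take $N=[\,I\ \ 0\,]^\top$, and $\dot y_b=N^\top\overline A_1y$.

*Proof.* The range of $[\,\overline A_2\ \ \overline B\,]$ is the set of values of $\dot y$ at $y=0$. By (6), this set is $(C_bA_b\ker C_b)\times\mathbb R^r$. The first factor vanishes exactly when $\ker C_b$ is $A_b$-invariant. By observability, this means $\ker C_b=0$. Finally, $C_b$ is onto because $x\mapsto\overline x$ is. ∎

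In particular, (5) holds for right-invertible systems ($r=\overline n$), and it holds when $\underline n=0$.

**Lemma 4.** Consider the chains
$$\dot\eta_{i,l}=\eta_{i,l+1}+m_{i,l}\,e,\quad 1\le l\le k_i,\qquad e=(\eta_{i,1})_i,$$
with inputs $w_i=\eta_{i,k_i+1}$ and constant row vectors $m_{i,l}$. For every $\varepsilon>0$:

1. There are a linear feedback and a positive definite quadratic form $V\le\varepsilon|\eta|^2$ with $\dot V\le-2|e|^2$.
2. There is a locally Lipschitz feedback under which every solution is bounded and satisfies $\int_0^\infty|e|^2dt\le\varepsilon$.

*Proof.* Write the chains without the terms $m_{i,l}e$ as $\dot\eta=A_0\eta+B_0w$. Let $\Lambda$ be diagonal, with entry $l-\frac34$ at index $(i,l)$. We first find $X$ and $Y_0$ with
$$X\succ0,\qquad \Lambda X+X\Lambda\succ0,\qquad A_0X+XA_0^\top+B_0Y_0+Y_0^\top B_0^\top=-I.$$

It suffices to treat one chain. Start from $X=[1]$. To pass from size $k$ to size $k+1$, set $X_{k+1,l}=-X_{k,l+1}$ for $l<k$ and $X_{k+1,k}=-\frac12$. Take $X_{k+1,k+1}$ large enough for the two inequalities. Then $A_0X+XA_0^\top$ equals $-I$ outside its last row and column, which $Y_0$ can assign freely.

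For $\mu>0$, put
$$z=\mu^{-\Lambda}\eta,\qquad g(\mu,\eta)=z^\top X^{-1}z,\qquad w_i=\mu^{k_i+1/4}(Y_0X^{-1}z)_i .$$
For $\mu\ge1$, the vector $\mu^{-\Lambda}\dot\eta$ equals $\mu(A_0+B_0Y_0X^{-1})z$ plus a term bounded by a fixed multiple of $|z|$. Hence there are $c,\mu_0>0$ such that, for $\mu\ge\mu_0$,
$$\partial_\eta g\,\dot\eta\le-c\mu g,\qquad c|e|^2\le\mu^{1/2}g,\qquad cg\le-\mu\,\partial_\mu g\le g/c .$$
The last pair of inequalities holds for all $\mu>0$. Part 1 follows with a large constant $\mu$ and $V=2c^{-2}\mu^{-1/2}g$.

For part 2, fix $\mu_1\ge\mu_0$. Use $\mu=\mu_1$ on the ellipsoid $g(\mu_1,\eta)\le1$. Outside it, define $\mu(\eta)>\mu_1$ by $g(\mu,\eta)=1$. The implicit function theorem shows that this feedback is locally Lipschitz.

Outside the ellipsoid, differentiating $g=1$ gives $\dot\mu\le-c^2\mu^2$. Every solution therefore reaches the ellipsoid, and until then $\int|e|^2dt\le c^{-3}\int_{\mu_1}^\infty\mu^{-3/2}d\mu$. Afterwards it stays inside, and the remaining integral is at most $c^{-2}\mu_1^{-1/2}$. Both bounds tend to zero as $\mu_1\to\infty$. ∎

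## III. Co-Design for Linear Systems

We first bound (4) from both sides by convex programs. We then determine conditions under which these bounds are exact, and show that the general problem is hard.

### A. Convex Design with Cross Terms

The first program is the global design of [1] with a free off-diagonal block and exact obstacle containment:
$$\begin{aligned}
J_{\rm up}=\inf\ &\mathrm{Tr}(\overline\Omega)\\
\text{subject to }&\Omega=\begin{bmatrix}\overline\Omega&\Omega_{\times}\\ \Omega_{\times}^\top&\underline\Omega\end{bmatrix},\quad\underline\Omega\prec0,\quad\overline\Omega\succeq yy^\top\ \ \forall y\in\mathcal O,\\
&A\Omega+\Omega A^\top+BY+Y^\top B^\top\succeq0 .
\end{aligned} \tag{7}$$
The second treats $\underline x$ as an additional input and has only an $\overline n\times\overline n$ variable:
$$\begin{aligned}
J_{\rm low}=\min\ &\mathrm{Tr}(W)\\
\text{subject to }&W\succeq yy^\top\ \ \forall y\in\mathcal O,\qquad N^\top(\overline A_1W+W\overline A_1^\top)N\succeq0 .
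\end{aligned} \tag{8}$$
If (8) is feasible, its minimum is attained by compactness.

**Proposition 1.** We have $J_{\rm low}\le J^\star\le J_{\rm up}$. More precisely:

1. Every feasible point of (7) gives an admissible barrier with $P=\Omega^{-1}$, $W=\overline\Omega$ and linear controller $u=Y\Omega^{-1}x$.
2. The matrix $W$ of every admissible barrier is feasible for (8).

*Proof.* In (7), $\overline\Omega\succ0$ and its Schur complement is negative definite, so Lemma 1 applies. Multiplying the last LMI by $P$ on both sides gives $\dot b\ge0$ on $\mathbb R^n$, as in [1].

For part 2, take a nonzero $\nu\in\mathrm{im}\,N$ and choose $x\in\ker H$ with $\overline x=W\nu$. Then $Px=(\nu,0)$, and (2) gives $\nu^\top\overline A_1W\nu\ge0$. ∎

### B. Exactness

We begin with an obstruction that applies to nonlinear feedback.

**Lemma 5.** Fix a regular feedback, a closed ellipsoid $\mathcal K\subset\mathbb R^{\overline n}$, and a point $y^*$ in its interior. Suppose that no solution with $\overline x(0)\in\partial\mathcal K$ ever reaches $\overline x=y^*$. Then:

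1. For every $\underline x_0$, some solution has $\underline x(0)=\underline x_0$, $\overline x(1)=y^*$, and $\overline x(t)\in\mathcal K$ on $[0,1]$.
2. Condition (5) holds.

*Proof.* For $y_0\in\mathcal K$, let $\psi_t(y_0)$ be the position at time $t$ of the solution from $(y_0,\underline x_0)$. This is a continuous homotopy with $\psi_0=\mathrm{id}$ and $y^*\notin\psi_t(\partial\mathcal K)$. The Brouwer degree of $\psi_1$ at $y^*$ is therefore one, so $\psi_1(y_0)=y^*$ for some $y_0\in\mathcal K$. By time invariance, this solution cannot meet $\partial\mathcal K$ before time 1. This proves part 1.

Along these solutions,
$$C_be^{A_bt}x_b(0)=y_b(t)-\int_0^tC_be^{A_b(t-\tau)}L_by(\tau)\,d\tau$$
is bounded on $[0,1]$, uniformly in $\underline x_0$. By observability, $x_b(0)$ is uniformly bounded too.

If $\ker C_b\ne0$, some state has $\overline x=0$ and $x_b\ne0$. Taking $\underline x_0$ to be large multiples of its $\underline x$-component makes $x_b(0)$ unbounded. Hence $\ker C_b=0$, and Lemma 3 gives (5). ∎

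Suppose that (5) fails, and take $y^*\in\mathcal O$ and $\mathcal K$ a large ball. Lemma 5 shows that under every regular feedback, collisions occur from arbitrarily distant initial positions.

**Theorem 1.** Consider (1) with unconstrained inputs. Let $W\succ0$, $\mathcal O=\mathcal E(W)$ and $s(x)=\overline x^\top W^{-1}\overline x-1$. The following are equivalent.

1. Condition (5) holds and $N^\top(\overline A_1W+W\overline A_1^\top)N\succeq0$.
2. For every compact $\mathcal I\subset\{x:s(x)>0\}$, there is an admissible barrier with $\mathcal I\subseteq\mathcal B$.
3. For every $\varepsilon>0$, there is a regular feedback under which $s(x(0))\ge\varepsilon$ implies $s(x(t))\ge0$ for all $t\ge0$.

When these hold, the barrier in statement 2 can be chosen with keep-out set $\mathcal E(W)$ and a linear controller for which $\dot b\ge0$ on $\mathbb R^n$.

*Proof.* **Statement 1 implies statements 2 and 3.** Use the coordinates (6), with $N=[\,I\ \ 0\,]^\top$ and $N_d=[\,0\ \ I_r\,]^\top$.

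We first choose target dynamics for the position. Set $F=\overline A_1+N_d\Gamma W^{-1}$. The matrix $\Gamma$ assigns the last $r$ rows and columns of $FW+WF^\top$ freely, so we can arrange
$$FW+WF^\top=\mathrm{diag}\big(N^\top(\overline A_1W+W\overline A_1^\top)N,\ I_r\big)\succeq N_dN_d^\top. \tag{9}$$

Define row vectors by $\alpha_{i,1}y=y_{d,i}$ and $\alpha_{i,l+1}=\alpha_{i,l}F-L_{i,l}$. Put
$$\eta_{i,l}=\xi_{i,l+1}-\alpha_{i,l+1}y\quad(1\le l\le q_i),\qquad e=(\eta_{i,1})_{i=1}^r .$$
Substitution in (6), together with Lemma 3, gives
$$\dot y=Fy+N_de,\qquad \dot\eta_{i,l}=\eta_{i,l+1}-\alpha_{i,l+1}N_de\quad(l<q_i). \tag{10}$$

Each $\eta_{i,q_i}$ is a new input. If $q_i=1$, set it to zero. The remaining chains have the form in Lemma 4, with state $\eta=(\eta_{i,l})_{l<q_i}$, and $(x_a,y,\eta)$ are coordinates on $\mathbb R^n$. Set $v_a=0$.

With $p=N_d^\top W^{-1}y$, equations (9) and (10) yield
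$$\dot s\ge|p|^2+2p^\top e\ge-|e|^2. \tag{11}$$

Take $b=s-V(\eta)$ with $V$ from part 1 of Lemma 4. Then $\dot b\ge0$ under a linear feedback. This barrier has the form (3), so its keep-out set is $\mathcal E(W)$. Since $\eta$ is a fixed linear function of $x$ and $V$ can be arbitrarily small, we can ensure $b\geq0$ on $\mathcal I$. This proves statement 2 and the final assertion.

Now take the feedback from part 2 of Lemma 4. Then $e$ is bounded along each solution, and $(x_a,y)$ obeys a linear equation driven by $e$. The feedback is thus regular. Integrating (11) gives $s(x(t))\ge s(x(0))-\varepsilon$, which proves statement 3.

**Statement 3 implies statement 1.** Lemma 5 applies with $\mathcal K=\{y:y^\top W^{-1}y\le1+\varepsilon\}$ and any $y^*\in\mathcal E(W)$. Hence (5) holds.

Suppose that $\nu\in\mathrm{im}\,N$ satisfies $\nu^\top W\nu=1$ and $\nu^\top\overline A_1W\nu<0$. We have
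$$(y-W\nu)^\top W^{-1}(y-W\nu)=y^\top W^{-1}y+1-2\nu^\top y .$$
So there is $\delta\in(0,1)$ such that $\nu^\top\overline A_1y\le-\delta$ whenever $y^\top W^{-1}y\le1+\delta$ and $\nu^\top y\ge1-\delta$.

Take $\varepsilon<\delta/2$ and $y^*=(1-\varepsilon)W\nu$, and consider a solution from Lemma 5. Along it, $\frac{d}{dt}\nu^\top\overline x=\nu^\top\overline A_1\overline x$. Going backward from $t=1$, the quantity $\nu^\top\overline x$ therefore grows at rate at least $\delta$. Thus $\nu^\top\overline x(0)\ge1-\varepsilon+\delta>1+\varepsilon$. This contradicts $\nu^\top y\le\sqrt{1+\varepsilon}$ on $\mathcal K$.

**Statement 2 implies statement 1.** If $r=\overline n$, statement 1 is automatic, so assume $r<\overline n$. Choose admissible $P_j$ for the sets
$$\mathcal I_j=\{x:s(x)=1/j,\ |\underline x|\le1\},$$
and let $W_j,H_j$ be as in (3). Then $W\preceq W_j\preceq(1+1/j)W$, and $|H_jx|^2\le1/j$ on $\mathcal I_j$. The convex hulls of the $\mathcal I_j$ contain a common neighbourhood of the origin. Hence $W_j\to W$ and $\|H_j\|\to0$.

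Write the state in (6) as $(x_b,y_d,h)$, where $h$ collects all other coordinates. The quadratic forms
$$p_j(x_b,y_d)=\max_h x^\top P_jx=y^\top W_j^{-1}y-\min_h|H_jx|^2$$
converge to $y^\top W^{-1}y$, where $y=(C_bx_b,y_d)$.

Let $N_b=[\,I\ \ 0\,]^\top$, and fix $\zeta\ne0$ and any $x_b$ with $C_bx_b=N_b^\top WN_b\zeta$. For large $j$, the function $p_j(x_b,\cdot)$ is strictly convex. Let $y_d^j$ be its minimizer, and complete $(x_b,y_d^j)$ to a state $x^j$ with a maximizing $h$. Then
$$y^j=(C_bx_b,y_d^j)\to WN_b\zeta,\qquad (x^j)^\top P_jx^j\to\zeta^\top N_b^\top WN_b\zeta>0 .$$

The function $x^\top P_jx-p_j$ is nonpositive and vanishes at $x^j$, so the two gradients agree there. Their $y_d$- and $h$-components vanish, and their $x_b$-component tends to $2C_b^\top\zeta$. Applying (2) at $x^j$ and passing to the limit gives
$$\zeta^\top C_b(A_bx_b+L_bWN_b\zeta)\ge0. \tag{12}$$

Any vector in $\ker C_b$ may be added to $x_b$, and $\zeta$ is arbitrary. Hence $C_bA_b\ker C_b=0$, so $\ker C_b=0$ by observability. By Lemma 3, (5) holds and (12) reads $\zeta^\top N^\top\overline A_1WN\zeta\ge0$. ∎

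**Corollary 1.** Suppose that Assumption 1 and condition (5) hold. Then:

1. $J^\star=J_{\rm low}$. If $W$ solves (8), every compact set of states with $\overline x^\top W^{-1}\overline x>1$ is certified by an optimal barrier with a linear controller.
2. If, in addition, all invariant zeros have negative real part, then $J_{\rm up}=J^\star$.

*Proof.* If (8) is infeasible, all three values are infinite by Proposition 1. Otherwise, let $W$ solve (8). Part 1 follows from Proposition 1 and from Theorem 1 applied to $\mathcal E(W)\supseteq\mathcal O$.

For part 2, we modify the construction in Theorem 1. Choose $v_a=K_ax_a$ so that $A_a'=A_a+B_aK_a$ is Hurwitz. By (9), the eigenvalues of $F$ have nonnegative real part, so $A_a'X_a-X_aF+L_a=0$ has a solution. The variable $\tilde x_a=x_a-X_ay$ satisfies
$$\dot{\tilde x}_a=A_a'\tilde x_a-X_aN_de .$$
Every sufficiently small positive multiple $V_a$ of a strict quadratic Lyapunov function for $A_a'$ has $\dot V_a\le|e|^2$. Thus $b=s-V(\eta)-V_a(\tilde x_a)$ satisfies $\dot b\ge0$ under a linear feedback $u=Kx$.

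Since $(y,\eta,\tilde x_a)$ are coordinates, the matrix $P$ is invertible, with $P_{22}\prec0$ and $\overline\Omega=W$. For small $V$ and $V_a$, it is close to $\mathrm{diag}(W^{-1},0)$, so $P_{11}\succ0$. Hence
$$\underline\Omega=(P_{22}-P_{21}P_{11}^{-1}P_{12})^{-1}\prec0,$$
and $(\Omega,K\Omega)$ is feasible for (7) with cost $\mathrm{Tr}(W)$. ∎

### C. Hardness

For controllable systems, the existence of a barrier is not the difficulty.

**Proposition 2.** If $(A,B)$ is controllable, there is an admissible barrier with a linear controller.

*Proof.* Assign distinct positive closed-loop eigenvalues. Select $\overline n$ eigenvectors whose span $\mathcal V$ is complementary to $\{\overline x=0\}$. The system on $\mathbb R^n/\mathcal V$ is controllable, so a further gain vanishing on $\mathcal V$ makes it Hurwitz.

The state now splits into an antistable part $x_+\in\mathcal V$ and a stable part $x_-$. Choose positive definite quadratic forms with $V_+(x_+)$ nondecreasing and $V_-(x_-)$ nonincreasing. For large $\tau$, the form $V_+-\tau V_-$ is negative definite on $\{\overline x=0\}$. It has $\overline n$ positive eigenvalues, so it has the form (3) for some $W\succ0$. Multiplying it by a small positive constant ensures $\mathcal O\subseteq\mathcal E(W)$. ∎

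An instance of *exact cover by 3-sets* consists of triples $T_1,\dots,T_M$ whose union is $\{1,\dots,3q\}$. Deciding whether $q$ of them already cover this set is NP-complete [20].

**Theorem 2.** Given such an instance and an integer $\gamma\ge2$, one can construct a controllable single-input system (1) with rational data and no invariant zeros. The construction takes time polynomial in $M$ and $\log\gamma$, and has $n=10M+5$. With $\mathcal O$ the open unit ball:

1. If an exact cover exists, some admissible barrier has $W\preceq72I$, invertible $P$, and $\dot b\ge0$ on $\mathbb R^n$ for $u=0$.
2. Otherwise, no admissible barrier has $W\preceq\gamma I$.

Consequently, for every fixed positive integer $c$, approximating $J^\star$ within a factor $2^{n^c}$ is NP-hard. The same holds if (4) is restricted to barriers with linear controllers.

The construction uses a bank of undamped oscillators. Invariance forces $\Omega$ to carry essentially one weight per oscillator. Lemma 1 limits the number of positive weights, and choosing them amounts to choosing a cover. A slow actuator makes the system controllable without removing this choice.

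*Proof.* Put $\kappa=24M\gamma$ and $\epsilon=(M\gamma)^{-a}$. We write $X\lesssim Y$ if $X\le(M\gamma)^{a_0}Y$ for an absolute constant $a_0$ independent of $a$. The integer $a$ is an absolute constant, chosen large enough for the finitely many smallness requirements below.

**Construction.** Let $d=M+3q$, and denote the standard basis of $\mathbb R^d$ by $\mathbf e_1,\dots,\mathbf e_M,\mathbf f_1,\dots,\mathbf f_{3q}$. Associate five vectors with each triple $T_i$:
$$c_{i0}=\kappa\mathbf e_i,\qquad c_{il}=\kappa\mathbf e_i+\mathbf f_l\ \ (l\in T_i),\qquad c_{i*}=\kappa\mathbf e_i-\sum_{l\in T_i}\mathbf f_l .$$
They span $\mathbb R^d$. Enumerate them as $c_1,\dots,c_{5M}$, and set
$$C_0=[c_1\ \cdots\ c_{5M}]\otimes I_2,\qquad F_0=\mathrm{diag}(1,\dots,5M)\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad g=\mathbf 1_{5M}\otimes\begin{bmatrix}1\\0\end{bmatrix}.$$
The system has state $(z,v)\in\mathbb R^{10M}\times\mathbb R^5$ and dynamics
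$$\dot z=F_0z+\epsilon gv_1,\qquad\dot v_j=\epsilon(v_j+v_{j+1})\ \ (j\le4),\qquad\dot v_5=\epsilon v_5+u. \tag{13}$$
The position is $\overline x=Cx:=(C_0z,v)$, so $\overline n=2d+5$. Any complementary coordinates serve as $\underline x$. We work in the coordinates $(z,v)$, where Lemma 1 gives $W=C\Omega C^\top$ for invertible $P$.

Identify each oscillator plane with $\mathbb C$. The $\mathbf e_i$-component of $C_0F_0^jz$ is $\kappa\sum_k(\mathrm ik)^jz_k$, summed over the five oscillators of $T_i$. Lagrange interpolation at five distinct integers in $[1,5M]$ gives
$$|z|\lesssim\max_{0\le j\le4}|C_0F_0^jz|. \tag{14}$$
Thus $\overline x\equiv0$ forces $x\equiv0$, and there are no invariant zeros.

A left eigenvector of $A$ that annihilates $B$ has zero $v$-part, by the chain structure. Its $z$-part must then be a left eigenvector of $F_0$ that annihilates $g$, and none exists. The system is therefore controllable.

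**Proof of part 1.** Set $t_i=1$ for triples in the cover and $t_i=-1/(8M)$ for the others. Give the five vectors of $T_i$ the weights
$$\beta_{il}=\beta_{i*}=t_i,\qquad\beta_{i0}=\kappa^{-2}-4t_i .$$
Exactly $4q+(M-q)=d$ weights are positive, and the rest are negative. Moreover,
$$\sum_k\beta_kc_kc_k^\top=\sum_i\mathbf e_i\mathbf e_i^\top+\sum_it_iQ_i,\qquad Q_i=\sum_{l\in T_i}\mathbf f_l\mathbf f_l^\top+\Big(\sum_{l\in T_i}\mathbf f_l\Big)\Big(\sum_{l\in T_i}\mathbf f_l\Big)^{\!\top}.$$
The nonzero eigenvalues of $Q_i$ are $1,1,4$. Since the cover is exact, the sum lies between $\frac12I$ and $4I$. Put $D=\mathrm{diag}(\beta)\otimes I_2$.

For $u=0$, write $\dot v=A_vv$. Then $\|A_v\|\le2\epsilon$ and $A_v+A_v^\top\succeq0$. Since $\|F_0^{-1}\|=1$, the equation
$$F_0X-XA_v+\epsilon\,[\,g\ \ 0\ \ 0\ \ 0\ \ 0\,]=0$$
has a solution with $\|X\|\lesssim\epsilon$. The variable $\tilde z=z-Xv$ satisfies $\dot{\tilde z}=F_0\tilde z$. Hence
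$$b=\tfrac18\big(\tilde z^\top D^{-1}\tilde z+|v|^2\big)-1$$
is nondecreasing. Its matrix is invertible, has $2d+5=\overline n$ positive eigenvalues, and satisfies
$$C\Omega C^\top=8\,U\,\mathrm{diag}(C_0DC_0^\top,I_5)\,U^\top,\qquad U=\begin{bmatrix}I&C_0X\\0&I\end{bmatrix}.$$
For large $a$, we have $\|C_0X\|\le\frac12$, so $I\preceq C\Omega C^\top\preceq72I$. Lemma 1 proves part 1.

**Proof of part 2.** Suppose that an admissible barrier has $W\preceq\gamma I$. Since $\mathcal E(W)$ contains the unit ball, also $W\succeq I$. We extract an exact cover in four steps.

*Step 1: $P$ is invertible and satisfies a matrix inequality.* By (3), $\mathrm{im}\,C^\top\subseteq\mathrm{im}\,P$. On the subspace $\{x:B^\top Px=0\}$, the form $x^\top Px$ takes a positive value: choose $x\in\ker H$ such that $Px$ is the coordinate vector of $v_1$.

Take any $x$ in this subspace with $x^\top Px>0$, and any $k\in\ker P$. Applying (2) to $x+tk$ for all real $t$ gives $x^\top PAk=0$. Such points $x$ form an open subset of the subspace, so they span it. Therefore
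$$A^\top(\mathrm{im}\,P\cap\ker B^\top)\subseteq\mathrm{im}\,P .$$
Now $\mathrm{im}\,P$ contains all $v$-coordinate vectors and the rows of $[\,C_0\ \ 0\,]$. By induction it contains the rows of $[\,C_0F_0^j\ \ 0\,]$. By (14), $P$ is invertible.

Condition (2) now says that $\nu^\top A\Omega\nu\ge0$ whenever $B^\top\nu=0$ and $\nu^\top\Omega\nu>0$. Since such $\nu$ exist, the implication extends by continuity to $\nu^\top\Omega\nu\ge0$.

The S-lemma [4, §2.6.3] states that if a quadratic form $q_1$ takes a positive value, and $q_1\ge0$ implies $q_0\ge0$, then $q_0-\lambda q_1\ge0$ for some $\lambda\ge0$. It gives $\lambda\ge0$ such that
$$R=A\Omega+\Omega A^\top-\lambda\Omega$$
is positive semidefinite after its $v_5$-row and column are deleted.

Write $\Omega=\begin{bmatrix}\Omega_z&\Phi\\ \Phi^\top&\Sigma\end{bmatrix}$ with $\Phi=[\phi_1\ \cdots\ \phi_5]$. The bounds on $W$ give $I\preceq\Sigma\preceq\gamma I$ and $|C_0\phi_j|\le\gamma$. With $F_1=F_0+(\epsilon-\lambda)I$, we have, for $j\le4$,
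$$\begin{aligned}
R_{zz}&=F_0\Omega_z-\Omega_zF_0-\lambda\Omega_z+\epsilon(g\phi_1^\top+\phi_1g^\top),\\
R_{zj}&=F_1\phi_j+\epsilon\phi_{j+1}+\epsilon\Sigma_{1j}\,g,\\
R_{jj}&=(2\epsilon-\lambda)\Sigma_{jj}+2\epsilon\Sigma_{j,j+1}.
\end{aligned} \tag{15}$$
The last line gives $\lambda\le4\epsilon\gamma$ and $R_{jj}\le4\epsilon\gamma$. Put $\rho=\mathrm{Tr}(R_{zz})$ and $\varphi=|\phi_1|$.

*Step 2: Decompose $\Omega_z$ into weights and an error.* The map $\mathcal L(Z)=F_0Z-ZF_0$ is skew-adjoint on symmetric matrices, and its eigenvalues are integer multiples of $\mathrm i$. Since the frequencies are distinct, its kernel consists of the matrices $\mathrm{diag}(\beta)\otimes I_2$.

Write $\Omega_z=D+E$, with $D=\mathrm{diag}(\beta)\otimes I_2$ and $E$ orthogonal to this kernel. Projecting the first line of (15) onto the orthogonal complement gives
$$\|E\|_F\le\|\mathcal L(E)-\lambda E\|_F\lesssim\rho+\epsilon\varphi. \tag{16}$$

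Let $\Theta=\mathrm{diag}(|c_k|^2)\otimes I_2\succeq I$, which lies in the kernel. Since $C_0\Omega_zC_0^\top\succeq0$,
$$\mathrm{Tr}(\Theta\Omega_z)=\mathrm{Tr}(C_0DC_0^\top)\ge-\mathrm{Tr}(C_0EC_0^\top).$$
Using $0\le\lambda\lesssim\epsilon$, we obtain
$$\rho\le\mathrm{Tr}(\Theta R_{zz})=2\epsilon g^\top\Theta\phi_1-\lambda\,\mathrm{Tr}(\Theta\Omega_z)\lesssim\epsilon\varphi+\epsilon\|E\|_F .$$
Combining this with (16) gives, for large $a$,
$$\rho\lesssim\epsilon\varphi,\qquad\|E\|_F\lesssim\epsilon\varphi. \tag{17}$$

*Step 3: The error is small.* Positive semidefiniteness gives $|R_{zj}|^2\le\rho R_{jj}\lesssim\epsilon^2\varphi$. By (15),
$$|F_1\phi_j+\epsilon\phi_{j+1}|\lesssim\epsilon(1+\varphi),\qquad 1\le j\le4 .$$
Iterating gives $|F_1^j\phi_1-(-\epsilon)^j\phi_{j+1}|\lesssim\epsilon(1+\varphi)$. Hence $|C_0F_1^j\phi_1|\lesssim1+\epsilon\varphi$ for $0\le j\le4$.

By the binomial formula, the same bound holds with $F_0$ in place of $F_1$. Inequality (14) now gives $\varphi\lesssim1+\epsilon\varphi$, so $\varphi\lesssim1$. By (17), $\|E\|_F\lesssim\epsilon$. For large $a$, therefore,
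$$\|E\|<\beta_{\min}:=\frac1{10\kappa^2},\qquad\|C_0EC_0^\top\|\le\frac12 .$$
Since $I\preceq C_0\Omega_zC_0^\top\preceq\gamma I$, it follows that
$$\tfrac12I\preceq\sum_k\beta_kc_kc_k^\top\preceq2\gamma I. \tag{18}$$

*Step 4: Count the positive weights.* The $(\mathbf e_i,\mathbf e_i)$, $(\mathbf e_i,\mathbf f_l)$ and $(\mathbf f_l,\mathbf f_l)$ entries of (18) give, respectively:

- the five weights of $T_i$ sum to at least $1/(2\kappa^2)$, so one of them is at least $\beta_{\min}$;
- $|\beta_{il}-\beta_{i*}|\le2\gamma/\kappa=1/(12M)$ for $l\in T_i$;
- $\sum_{i:\,l\in T_i}(\beta_{il}+\beta_{i*})\ge\frac12$ for every element $l$.

Call $T_i$ *active* if its four weights other than $\beta_{i0}$ are at least $1/(8M)$. By the third fact, each $l$ lies in a triple with $\beta_{il}+\beta_{i*}\ge1/(2M)$. By the second, this triple has $\beta_{i*}\ge5/(24M)$ and is active. Thus the active triples cover the ground set.

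If there are $q'$ active triples, at least $M+3q'$ weights are at least $\beta_{\min}$. Since $\|E\|<\beta_{\min}$, the matrix $\Omega_z$ is positive definite on the span of the corresponding oscillator planes. Lemma 1 then gives
$$2(M+3q')\le\overline n=2(M+3q)+5 .$$
Hence $q'\le q$, and the active triples form an exact cover. This proves part 2.

**Inapproximability.** Take $\gamma=73\,\overline n\,2^{n^c}$, which has polynomial bit length. The optimal value is at most $72\,\overline n$ if an exact cover exists, and at least $\gamma$ otherwise. Both bounds also hold when a linear controller is required. ∎

## IV. Examples

**Example 1 (The cost of underactuation).** Take the triple integrator with $\overline x=(x_1,x_2)$ and
$$\mathcal O=\mathcal E(W_0),\qquad W_0=\begin{bmatrix}1&\theta\\\theta&1\end{bmatrix},\quad|\theta|<1 .$$
Condition (5) holds with $r=1$. Program (8) has the constraints $W\succeq W_0$ and $W_{12}\ge0$, so
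$$J^\star=2+2\max\{0,-\theta\}.$$
For $\theta\ge0$, the keep-out set can equal the obstacle. For $\theta<0$ it cannot, and by Theorem 1 regular nonlinear feedback cannot enforce arbitrarily small uniform margins either.

With $\overline x=(x_1,x_3)$, we instead have $\mathrm{rank}\,[\,\overline A_2\ \ \overline B\,]=2>r$. This proves the claim in Case 2.

**Example 2 (Mechanical systems).** Let $\dot{\overline x}=\underline x$ and $\dot{\underline x}=A_{21}\overline x+A_{22}\underline x+B_2u$. Then $r=\mathrm{rank}\,B_2$, and (5) holds exactly when the system is fully actuated.

In that case, the optimal keep-out set is the minimum-trace centred ellipsoid containing the obstacle. Otherwise, as for a linearized cart and pendulum, Lemma 5 applies. No regular feedback guarantees avoidance from a fixed distance at all initial velocities, even with unlimited force.

**Example 3 (An unstable zero).** Let $\dot{\overline x}=u$, $\dot{\underline x}=\overline x+\underline x+u$ and $\mathcal O=(-1,1)$. The system is controllable, satisfies (5), and has a zero at $1$.

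Testing the last LMI of (7) with the vector $(1,-1)$ gives $\underline\Omega\ge\overline\Omega$, so (7) is infeasible. Program (8) gives $J^\star=1$, attained by $b=\overline x^2-1$ and $u=0$. The assumption on zeros in part 2 of Corollary 1 therefore cannot be dropped.

## V. Conclusion

With unconstrained inputs, the smallest keep-out ellipsoid of a centred quadratic barrier is given by a semi-definite program whenever the rank condition (5) holds, and linear feedback attains it. For general systems, even exponentially poor approximations are NP-hard. Unless P = NP, every polynomial-time co-design method must therefore be highly conservative, or fail, on some systems.

Our constructions use high gain, and their closed loops need not be stable. We also do not claim that every system violating (5) is hard. It remains open whether the problem is tractable when $\mathrm{rank}\,[\,\overline A_2\ \ \overline B\,]-r$ is a fixed positive integer.

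## References

[1] H. Wang, K. Margellos, A. Papachristodoulou, and C. De Persis, "Convex co-design of control barrier functions and safe feedback controllers under input constraints," arXiv:2403.11763, 2024.

[2] S. Prajna and A. Jadbabaie, "Safety verification of hybrid systems using barrier certificates," in *Hybrid Systems: Computation and Control*, 2004.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[5] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[6] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," arXiv:1710.01721, 2017.

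[7] G. O. Berger, F. Forni, and R. M. Jungers, "Path-complete $p$-dominant switching linear systems," arXiv:1808.09757, 2018.

[8] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[9] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," in *IEEE Conf. Decision and Control*, 2022.

[10] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

[11] M. H. Cohen, R. K. Cosner, and A. D. Ames, "Constructive safety-critical control: Synthesizing control barrier functions for partially feedback linearizable systems," arXiv:2406.02709, 2024.

[12] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Autom. Control*, vol. 17, 1972.

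[13] L. Praly and Z.-P. Jiang, "Linear output feedback with dynamic high gain for nonlinear systems," *Syst. Control Lett.*, vol. 53, 2004.

[14] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Mat. Sbornik*, vol. 109, 1979.

[15] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[16] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[17] A. Saberi, J. Han, and A. A. Stoorvogel, "Constrained stabilization problems for linear plants," *Automatica*, vol. 38, 2002.

[18] A. Saberi, A. A. Stoorvogel, and P. Sannuti, *Internal and External Stabilization of Linear Systems with Constraints*. Birkhäuser, 2012.

[19] A. S. Morse, "Structural invariants of linear multivariable systems," *SIAM J. Control*, vol. 11, 1973.

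[20] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
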